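# Minimax limits of one-shot optimization for generalized additive simulators with an unknown link

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a simulator is expensive, all $n$ of its runs may have to be chosen in advance. For generalized additive objectives with an unknown link, Kim, Mak, Schuetz and Poon (2025) gave the optimization rate $n^{-k/(4k+2)}$, whose exponent is free of the dimension $d$. We determine how large such an exponent can be in the worst case. We assume noiseless runs and components with $k\ge2$ bounded derivatives, at least two of the components being non-negligible. The link is strictly increasing, with $s\ge2$ bounded derivatives and no lower bound on its slope. The best dimension-free exponent is then exactly $2$, whatever $k$ and $s$ are: every one-shot method has worst-case gap at least of order $n^{-2-2(s-1)/d}/\log n$, and a one-factor-at-a-time design attains $n^{-2}$. Every Latin hypercube design with equally spaced levels is polynomially worse than $n^{-2}$ once $d>(k-1)(s-1)+1$. For uniform random designs we find the minimax rate, up to logarithms, for all $k,s,d\ge2$. Its exponent tends to $2k/(k+1)$ as $d$ grows, and for $s=k\le2d$ it equals $\frac{2k}{k+1}+\frac{(k-1)^2}{d(k+1)-2}$. By contrast, two sequential batches attain $n^{-\min(k,s)}$ in every dimension.

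## 1 Introduction

Many scientific design problems are now studied through computer experiments, in which one evaluation of the response $f$ can take days. Parallel hardware makes it attractive to launch all $n$ runs together, and then to infer from their outputs a point $\hat{\mathbf x}$ with a small optimality gap $f(\hat{\mathbf x})-\min f$. If $f$ is only known to have $k$ bounded derivatives on $[0,1]^d$, the best possible worst-case gap has order $n^{-k/d}$ [Novak, 1988]. Some structure is therefore needed when $d$ is large.

Kim et al. [2025] proposed to exploit the structure
$$
f=\phi\circ h,\qquad h(\mathbf x)=h_1(x_1)+\dots+h_d(x_d), \tag{1}
$$
where the link $\phi$ is unknown and strictly increasing. Their method, Black-box Optimization via Marginal Means (BOMM), estimates each $h_l$ and minimizes it separately. For uniform random design points and $k$ times differentiable $\phi$ and $h_l$, their Theorem 1 gives a gap of $O_P(n^{-k/(4k+2)})$. The appeal of this rate is that its exponent does not involve $d$.

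How far can that exponent be raised? The runs are noiseless and (1) is built from univariate functions, so one might expect the univariate rate $n^{-k}$. We show that in high dimensions no one-shot method attains this rate in the worst case once $k\ge3$. The obstacle is that a strictly increasing link can be almost flat at every design point and still be much steeper near the optimum.

Table 1 summarizes our results, with $s$ denoting the smoothness of the link.

| Design | Exponent of $1/n$ in the minimax gap | $k=s=4,\ d=12$ |
|---|---|---|
| Any one-shot design (Theorem 1) | at most $2+\frac{2(s-1)}d$ | $\le2.5$ |
| One-factor-at-a-time (Theorem 1) | at least $2$ | $\ge2$ |
| Latin hypercube, equally spaced levels, $d\ge3$ (Theorem 2) | at most $\frac{2k}{k+1}+\frac{2(k-1)(s-1)}{(k+1)(d-1)}$ | $\le1.93$ |
| Uniform random (Theorem 3) | exactly $\gamma$, defined in (3) | $\approx1.76$ |
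| Two batches (Theorem 4) | at least $\min(k,s)$ | $\ge4$ |

*Table 1: Exponents under Assumptions 1–3, ignoring logarithms. For the last column, the BOMM exponent is $2/9$.*

These are worst-case statements at fixed $d$, over a class with bounded derivatives and at least two non-negligible components. The hard functions change with $n$. Our lower bounds thus limit guarantees whose constants depend on $f$ only through such bounds. They do not limit asymptotics for one fixed $f$ with an arbitrary $f$-dependent constant, which Kim et al. [2025] allow. Our upper bounds apply in both senses.

Section 2 sets up the problem and reviews related work. Section 3 treats arbitrary and Latin hypercube designs. Section 4 treats random designs and the effect of a second batch, and Section 5 concludes. Proofs are in the appendices.

## 2 Background and Motivation

### 2.1 The minimax optimality gap

Let $\mathcal X=[0,1]^d$. Fix integers $k,s,d\ge2$ and a constant $B\ge100$. Write $\operatorname{osc}$ for supremum minus infimum. Let $\mathcal F$ be the class of functions (1) satisfying the following.

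**Assumption 1.** Each $h_l\in C^k[0,1]$ has derivatives of orders $1,\dots,k$ bounded by $B$. The link $\phi\in C^s(\mathbb R)$ has derivatives of orders $1,\dots,s$ bounded by $B$.

**Assumption 2.** The link $\phi$ is strictly increasing.

**Assumption 3.** At least two components satisfy $\operatorname{osc}h_l\ge1/B$.

With $s=k$, Assumptions 1 and 2 are those of Kim et al. [2025] with an explicit norm bound. Assumption 3 quantifies the usual condition under which $h$ is identified up to an affine map. Dropping it enlarges $\mathcal F$, so the lower bounds remain valid without it.

A *one-shot design* $D_n=(\mathbf x_1,\dots,\mathbf x_n)$ is a possibly random list of points chosen without access to $f$. Its minimax gap is
$$
R(D_n)=\inf_{\hat{\mathbf x}}\ \sup_{f\in\mathcal F}\ \mathbb E\big[f(\hat{\mathbf x})-\min f\big].
$$
The infimum runs over all possibly randomized estimators based on the pairs $(\mathbf x_i,f(\mathbf x_i))$.

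We call $h(\mathbf x)$ the *level* of $\mathbf x$, and we put
$$\rho=\frac{2k}{k+1},\qquad L=\log n.$$
Throughout, $n$ is sufficiently large. Constants $c,C$ and implied constants depend only on $k,s,d,B$.

### 2.2 Existing results

The BOMM rate is derived from the $L^2$ regression rate of Horowitz and Mammen [2007]. (The passage to $L^\infty$ in Lemma 2 of Kim et al. [2025] invokes the embedding $W^{1,2}\subset L^\infty$, which requires $d=1$. We do not use that lemma.) More recently, Kim and Mak [2026] obtained a dimension-free posterior contraction rate for a monotone version of (1) with noisy data. Minimax optimization rates under noise are known for passive designs [Akhavan et al., 2022] and for sequential queries to additive functions [Akhavan and Tsybakov, 2025]. We know of no earlier lower bounds for noiseless one-shot optimization of (1).

The closest lower bound is that of Doerr and Mayer [2019] for recovering ridge functions. They place all variation of the profile beyond the sampled levels, and we use the same device. It does not suffice here, because a strictly increasing link always reveals the ordering of the design levels. To show that it need reveal nothing more, we use a construction of Gravin et al. [2022], which follows the Ramsey argument of Moran et al. [1985].

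Our upper bound starts from the classical use of ranks to eliminate an unknown link [Han, 1987]. It also uses the uniqueness of additive representations [Debreu, 1960] and the stability of Cauchy's equation [Hyers, 1941; Skof, 1983], in forms that we prove. On the design side, De Boi and Van Soom [2026] point out a related weakness of Latin hypercubes for testing additivity.

### 2.3 A motivating example

Suppose $h_1$ has two wells whose depths differ by $M$, and the other components are quadratic bowls with unknown centers. Then $n$ preassigned points typically miss all levels within $z\approx n^{-2/d}$ of $\min h$. An $s$-smooth link can have slope $z^{s-1}$ on those levels and be almost flat above them.

The experimenter then learns little beyond the $\binom n2$ pairwise comparisons of the runs. These cannot identify the deeper well when $M$ is much below $n^{-2}$. Choosing the wrong well costs about $z^{s-1}M$, however smooth the components are.

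## 3 Limits of One-Shot Designs

### 3.1 Arbitrary designs

The *one-factor-at-a-time* (OFAT) design places $q=\lfloor n/d\rfloor$ equally spaced points, endpoints included, on each of the $d$ edges of $\mathcal X$ that meet the origin.

**Theorem 1.** *Under Assumptions 1–3, the following hold.*

*(a) Every one-shot design satisfies*
$$
R(D_n)\ge c\,n^{-2-2(s-1)/d}/\log n .
$$
*This remains true if the components are known to be polynomials of degree at most four.*

*(b) The OFAT design satisfies $R(D_n)\le dB^2/\{8(q-1)^2\}$.*

See Appendix A for the proof.

Call an exponent $a$ *dimension-free* if, for every $d$, some one-shot method has worst-case gap $O(n^{-a})$. Theorem 1 says that the largest dimension-free exponent is exactly $2$. Derivatives beyond the second cannot raise it, and neither can a parametric model as small as the quartics. The estimator that attains it simply picks the best run on each edge.

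### 3.2 Latin hypercube designs

BOMM is implemented on maximin Latin hypercube designs [Morris and Mitchell, 1995]. The next result covers every Latin hypercube with equally spaced factor levels, whichever criterion it optimizes.

**Theorem 2.** *Let $d\ge3$, and suppose the second coordinates of the design points are pairwise at least $1/n$ apart. Under Assumptions 1–3,*
$$
R(D_n)\ge c\,n^{-\rho-\frac{2(k-1)(s-1)}{(k+1)(d-1)}}\,(\log n)^{-k/(k+1)} .
$$

See Appendix B for the proof.

The exponent is below $2$ exactly when $d>(k-1)(s-1)+1$. For $k=s=2$, all such designs are therefore polynomially worse than OFAT in every dimension $d\ge3$. The cause is their defining property. Two runs that differ in a single input give an exact comparison of two values of one component, and a Latin hypercube contains no such pair.

## 4 Random Designs and a Second Batch

### 4.1 The exact exponent

We now turn to the design analyzed by Kim et al. [2025]. Define
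$$
\zeta_1=\frac{k-1}{(k+1)(d-1)},\qquad \zeta_2=\frac{s-1}{d(s+1)-2},\qquad \zeta_3=\frac{s+1-\rho}{d(s+1)-1}, \tag{2}
$$
$$
\zeta=\min(\zeta_1,\zeta_2,\zeta_3),\qquad \gamma=\min\{k,\ \rho+(s-1)\zeta\}. \tag{3}
$$

**Theorem 3.** *Let the design points be independent and uniform on $\mathcal X$. Under Assumptions 1–3,*
$$
n^{-\gamma}(\log n)^{-C}\le R(D_n)\le n^{-\gamma}(\log n)^{C}.
$$

**Corollary 1.** *The exponent in Theorem 3 has the following properties.*

*(a) If $s=k$, then $\gamma<k$. If also $k\le2d$, then $\gamma=\frac{2k}{k+1}+\frac{(k-1)^2}{d(k+1)-2}$.*

*(b) If $d\ge k$, then $\gamma=k$ if and only if $s\ge k(d-1)+1$.*

Appendix C proves the lower bound and the corollary, and Appendix D proves the upper bound.

Three points follow. First, the exponent $k/(4k+2)<1/4$ can be raised on $\mathcal F$ to $\gamma>4/3$, and no further. For $k=s=2$ it rises from $1/5$ to $\frac43+\frac1{3d-2}$. Second, the optimal exponent does depend on $d$, and it tends to $2k/(k+1)<2$. Third, the univariate rate returns only when the smoothness of the link grows linearly with $d$.

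The following heuristic explains (3). A bump of height $M$ in one component has width $M^{1/k}$. It leaves the ordering of the runs unchanged when $n^2M^{1+1/k}\lesssim1$, that is, when $M\lesssim n^{-\rho}$.

At height $z$ above a corner minimum there are about $\nu=nz^{d-1}$ runs per unit level. The bump moves about $\nu\min(M^{1/k},z)$ of the runs below that height. If the link has slope $z^{s-1}$ there, a moved run is noticed when $s$ other levels lie within $(z^{s-1}M)^{1/s}$ of its own. The expected number of noticed runs is thus about
$$
\Gamma_n(z,M)=\nu\,\min(M^{1/k},z)\,\min(1,\nu^sz^{s-1}M),\qquad \nu=nz^{d-1}. \tag{4}
$$
The rate $n^{-\gamma}$ is the largest loss $z^{s-1}M$ subject to $M\le n^{-\rho}$ and $\Gamma_n\le1$.

### 4.2 The estimator

The upper bound uses the procedure below. It requires $k$, $s$ and $B$, and we make no claim about its computational cost.

**Algorithm 1.**

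1. Fit an additive function $g$ to the ordering of part of the data. Repeatedly halve its error, using marginal means of pairwise comparisons on fresh data.
2. Find the largest scale $Z$ at which the link is detectably steep near the minimum. If there is none, minimize $g$ and stop.
3. At that scale, continue to halve the error, using marginal means of interpolation residuals from clusters of $s+1$ runs with nearly equal levels.
4. Minimize each fitted component over the region where it was refined.

### 4.3 A second batch

Kim et al. [2025] also experiment with a batch-sequential form of BOMM. One round of adaptation already removes the barrier in Theorem 1.

**Theorem 4.** *Under Assumptions 1–3, there is a method using at most $n$ runs in two sequential batches whose worst-case expected gap is at most $Cn^{-\min(k,s)}$.*

See Appendix E for the proof. For $s=k\ge3$ and $d\ge5$, two batches are therefore polynomially better than every one-shot method.

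## 5 Conclusion

For noiseless generalized additive simulators whose link has no guaranteed slope, the best dimension-free one-shot exponent is $2$. For uniform random designs it is $2k/(k+1)$, and for equally spaced Latin hypercubes it is at most that. A second batch restores the exponent $\min(k,s)$.

Several questions remain. At fixed $d$, we have only located the exponent of the best one-shot design between $\max(2,\gamma)$ and $2+2(s-1)/d$. We have not optimized the logarithms or the dependence of constants on $d$. Finally, our hard links are extremely flat away from the optimum, and it would be useful to know how much of the effect survives for moderate saturation at practical run sizes.

## Appendix A. Proof of Theorem 1

Fix a smooth nondecreasing $\Phi$ with $\Phi(t)=t$ for $t\le1$ and $\Phi$ constant on $[2,\infty)$. For $0<z\le1$ put
$$\phi_z(y)=c_0z^s\Phi(y/z).$$
We take $c_0$ small, so that the derivatives of $\phi_z$ of orders $1,\dots,s$ are bounded by $B/2$. Also fix a smooth $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

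All three lower bounds use the following reduction.

**Lemma 1.** *Let $(\phi_0,h)$ be random and independent of the design. Suppose $h$ satisfies Assumptions 1 and 3 and $|h|\le2d$. Suppose $\phi_0\in C^s$ is nondecreasing, with derivatives of orders $1,\dots,s$ bounded by $B/2$.*

*Consider the reduced experiment in which one observes the design, the values $\phi_0(h(\mathbf x_i))$, and the ordering of the $h(\mathbf x_i)$, ties included. Then $R(D_n)$ is at least its Bayes risk for the loss $\phi_0(h(\hat{\mathbf x}))-\phi_0(\min h)$.*

*Proof.* We use Lemma 2.4 of Gravin et al. [2022]. For all $J$ and $\varepsilon>0$ it provides a bounded random sequence of integers $K_1<\dots<K_J$ with this property: the subsequences indexed by any two sets of equal size have laws within $\varepsilon$ in total variation.

Cut $[-2d,2d]$ into $J\ge n$ intervals, and delete small neighborhoods of the cut points. This can be done so that, with probability at least $1-\varepsilon$, every design level lies in a remaining piece and distinct levels lie in distinct pieces.

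Let $U_j$ be independent and uniform on $[0,1]$. Let $\psi_0$ equal $K_j+U_j$ on the $j$th piece, join these values by fixed smooth monotone steps, and extend by constants. Put $\psi(y)=\psi_0(y)+\varepsilon y/(2dn)$. For a small deterministic $\tau>0$, the function $f=(\phi_0+\tau\psi)\circ h$ lies in $\mathcal F$. Its gap is at least the reduced loss.

Condition on the design and $(\phi_0,h)$, on the event above. Translating $U_j$ by $t$ costs $|t|$ in total variation. Hence the law of $(\psi(h(\mathbf x_i)))_i$ is within $2\varepsilon$ of the law of $(K_{r_i}+U_{r_i})_i$, where $r_i$ is the rank of $h(\mathbf x_i)$ among the distinct levels.

The data from $f$ can therefore be simulated in the reduced experiment up to total variation $3\varepsilon$. The loss is bounded, so letting $\varepsilon\to0$ finishes the proof. ∎

*Proof of Theorem 1(a).* Put $M=c_1/(n^2L)$ and $z=c_1n^{-2/d}$, with $c_1$ small. Draw independently $\alpha\sim U[0.4,0.6]$, $\theta\sim U[0.04,0.09]$, $p_2,\dots,p_d\sim U[0,1]$, and a fair sign. Define
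$$
h^0(\mathbf x)=\{(x_1-\alpha)^2-\theta\}^2+\sum_{l\ge2}(x_l-p_l)^2,\qquad h^\pm=h^0\pm M(x_1-\alpha).
$$
The first component of $h^\pm$ has oscillation at least $0.16^2-M\ge1/B$, and the others have oscillation at least $1/4$. So Lemma 1 applies to $(\phi_z,h^\pm)$. Condition on the design.

*The values agree.* For each $i$, the randomness of $\theta$ and the $p_l$ gives $\mathbb P\{h^0(\mathbf x_i)\le3z\}\le Cz^{d/2}$. With probability at least $3/4$, all $h^\pm(\mathbf x_i)$ therefore exceed $2z$. In that case all observed values equal the same constant.

*The orderings agree.* Consider runs $i,j$ with first coordinates $t,t'$. The two signs can order them differently only if $t\ne t'$ and
$$|h^0(\mathbf x_i)-h^0(\mathbf x_j)|\le M|t-t'|.$$
The difference $h^0(\mathbf x_i)-h^0(\mathbf x_j)$ is affine in $\theta$, with slope $-2(t-t')(t+t'-2\alpha)$. So this event has probability at most
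$$\mathbb E\min\{1,\,20M/|t+t'-2\alpha|\}\le CM\log(1/M).$$
The sum over all pairs is at most $1/4$.

With probability at least $1/2$, both signs thus give the same data. For any $\hat{\mathbf x}$, one of the signs has $h^\pm(\hat{\mathbf x})\ge0$. On the other hand, $\min h^\pm\le-M\sqrt\theta\le-M/5$ for both signs. The Bayes risk is therefore at least $c_0z^{s-1}M/20$. ∎

*Proof of Theorem 1(b).* Let $\hat x_l$ be the position of the best run on the $l$th edge. By Assumption 2, it minimizes $h_l$ over the grid. A true minimizer of $h_l$ is either an endpoint, which lies on the grid, or a critical point within $1/\{2(q-1)\}$ of the grid. So $h_l(\hat x_l)-\min h_l\le B/\{8(q-1)^2\}$. Sum over $l$ and use $\phi'\le B$. ∎

## Appendix B. Proof of Theorem 2

Put $w=c_1(n^2L)^{-1/(k+1)}$, $M=c_1w^k$ and $z=n^{-2\zeta_1}$, with $c_1$ small. Note that $M\le z$. Draw $t,p_2,\dots,p_d$ independently from $U[0,1]$, and define
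$$
h^0(\mathbf x)=\sum_{l\ge2}(x_l-p_l)^2,\qquad h=h^0-M\beta\big((x_1-t)/w\big).
$$
Since $d\ge3$, Lemma 1 applies to $(\phi_z,h)$. Condition on the design.

Call run $i$ *marked* if $|x_{i1}-t|<2w$. This has probability at most $4w$ and is independent of the $p_l$. The probability that some marked run has $h^0(\mathbf x_i)\le3z$ is at most $Cnwz^{(d-1)/2}\le Cc_1$.

Next, $h^0(\mathbf x_i)-h^0(\mathbf x_j)$ is affine in $p_2$, with absolute slope $2|x_{i2}-x_{j2}|$. The probability that some marked run has $h^0$-level within $M$ of another run is thus at most
$$
4wM\sum_{i\ne j}|x_{i2}-x_{j2}|^{-1}\le CwMn^2L\le Cc_1 .
$$

Outside these two events, the reduced data equal those generated by $h^0$, which are independent of $t$. An estimator run on the latter has $|\hat x_1-t|\ge2w$ with probability at least $1-4w$. It then has $h(\hat{\mathbf x})\ge0$, whereas $\min h=-M$. So the Bayes risk is at least $cz^{s-1}M$. ∎

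## Appendix C. Proof of Corollary 1 and the Lower Bound in Theorem 3

**Lemma 2.** *We have $\zeta<1/d$. For real $n>1$, the maximum of $z^{s-1}M$ subject to*
$$0<z\le1,\qquad 0<M\le n^{-\rho},\qquad \Gamma_n(z,M)\le1$$
*equals $n^{-\gamma}$. It is attained at $(n^{-\zeta},n^{-\rho})$ or at $(1,n^{-k})$.*

*Proof.* Since $d>1$, we have $\zeta_2<1/d$. Write $z=n^{-x}$ and $M=n^{-\mu}$, with $x\ge0$ and $\mu\ge\rho$. Then $\Gamma_n\le1$ if and only if one of the following holds:
$$
(d-1)x+\mu/k\ge1,\qquad dx\ge1,
$$
$$
\{d(s+1)-2\}x+(1+1/k)\mu\ge s+1,\qquad \{d(s+1)-1\}x+\mu\ge s+1 .
$$
In each case $(s-1)x+\mu$ is minimized at a vertex, so at a point with $\mu=\rho$ or $x=0$.

For $\mu=\rho$, the four conditions say that $x$ is at least $\zeta_1$, $1/d$, $\zeta_2$ and $\zeta_3$, respectively. For $x=0$, the first says $\mu\ge k$ and the second fails. The last two force $\mu\ge\rho+(s-1)k/(k+1)$, which exceeds $\rho+(s-1)\zeta$. ∎

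*Proof of Corollary 1.* The number $\zeta_3$ is a mediant of $\zeta_2$ and $2-\rho=2/(k+1)$. Hence $\zeta_2\le\zeta_3$ whenever $\zeta_2\le2/(k+1)$.

(a) For $s=k$ we have $\zeta_2\le\zeta_1$ and $(k-1)\zeta_2\le(k-1)^2/(2k)<k-\rho$. The inequality $\zeta_2\le2/(k+1)$ is equivalent to $k^2+3\le2d(k+1)$, which holds for $k\le2d$.

(b) The inequality $\rho+(s-1)\zeta_1\ge k$ is equivalent to $s-1\ge k(d-1)$. If it holds and $d\ge k$, then $1/\zeta_2\le d+2/k\le d+1\le1/\zeta_1$. Also $\zeta_2<1/d\le2/(k+1)$. So $\zeta=\zeta_1$. ∎

*Proof of the lower bound.* Let $(z,M)$ be the maximizer named in Lemma 2. Then $\nu=nz^{d-1}$ satisfies $\nu z>1$. Put $w=M^{1/k}/L$ and $M_*=M/L^{k+s+4}$.

**Step 1: two hypotheses.** Define
$$
h^0(\mathbf x)=x_1(1-x_1)+x_2+\dots+x_d,\qquad h^\pm=h^0\pm M_*\beta(x_1/w).
$$
If $\hat x_1\ge1/2$, then $h^-(\hat{\mathbf x})\ge0$, while $\min h^-=-M_*$. If $\hat x_1<1/2$, then $h^+(\hat{\mathbf x})\ge M_*$, while $\min h^+=0$.

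Write $y_i=h^0(\mathbf x_i)$ and $y_i^\pm=h^\pm(\mathbf x_i)$. The density of $y_i$ is at most $1$ everywhere and at most $Cz^{d-1}$ on $[0,4z]$. Call run $i$ *marked* if $x_{i1}<2w$, and *low* if $y_i\le3z$. The expected number of marked low runs is at most $C\nu\min(w,z)$.

The two signs give the same ordering except with probability $4n^2wM_*=o(1)$. With probability $1-o(1)$, the $y_i$ are pairwise at least $n^{-3}$ apart. Call such a design *separated*.

**Step 2: a random link.** Let $\xi=(\xi_{r,m,p})$ be a standard Gaussian vector, and put
$$
W_\xi(y)=\frac{z^{1-s}}{L^3}\sum_{r,m,p}\xi_{r,m,p}\;r^s\,(y/r-m)^p\,\beta(y/r-m).
$$
Here $r\in\{z,z/2,z/4,\dots\}$ with $r\ge n^{-4}$, $m$ is an integer with $|mr|\le4z$, and $0\le p<s$.

There are $O(n^4)$ coefficients, so the event $G=\{\|\xi\|_\infty\le L\}$ has probability $1-o(1)$. At any $y$, each of the $O(L)$ scales contributes $O(1)$ terms. Hence $\mathbb EW_\xi'(y)^2\le1$, and on $G$,
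$$\|W_\xi^{(j)}\|_\infty\le Cz^{1-j}/L\qquad(0\le j\le s).$$

Put $\phi_0(y)=\phi_z(y+W_\xi(y))$. For small $c_0$, the chain rule shows that on $G$ this link meets the conditions of Lemma 1. It is constant on $[5z/2,\infty)$ and has slope at least $c_0z^{s-1}/2$ on $[-M_*,M_*]$. Given the design, its observed values are a fixed function of
$$Y^\pm(\xi)=\big(y_i^\pm+W_\xi(y_i^\pm)\big)_{i\text{ low}}.$$
Define $Y^0(\xi)$ in the same way from the $y_i$.

**Step 3: moving one run.** Fix a separated design and a marked low run $i$. Let $r_1\le\dots\le r_s$ be the $s$ smallest of the numbers $\min(z,|y_j-y_i|)$, $j\ne i$. Put $\Pi_i=r_1\cdots r_s$. The set $J=\{j\ne i:|y_j-y_i|<r_s\}$ has at most $s-1$ elements.

Choose a scale $r\in(r_s/8,r_s/4]$ and an integer $m$ with $|y_i-mr|\le r$. The function
$$
\beta(y/r-m)\prod_{j\in J}\frac{y-y_j}{y_i-y_j}
$$
equals $1$ at $y_i$. It vanishes at every other $y_j$, because its support lies within $3r<r_s$ of $y_i$.

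As a polynomial in $y/r-m$, the product has coefficients $O(r_s^s/\Pi_i)$. So the function equals $W_{e_i}$ for a coefficient vector with $\|e_i\|_2\le CL^3z^{s-1}/\Pi_i$.

**Step 4: total variation.** Fix a sign and define the affine map
$$\mathcal T\xi=\xi+\sum_{i\text{ marked, low}}\{Y_i^\pm(\xi)-Y_i^0(\xi)\}\,e_i .$$
Then $Y^0(\mathcal T\xi)=Y^\pm(\xi)$. Each bracket has $L^2$ norm at most $2M_*$. Therefore
$$
\delta:=\big(\mathbb E_\xi\|\mathcal T\xi-\xi\|_2^2\big)^{1/2}\le CM_*L^3z^{s-1}\sum_{i\text{ marked, low}}\Pi_i^{-1}.
$$

Write $\mathcal T\xi=(I+Q)\xi+b$, so that $\delta^2=\|Q\|_F^2+\|b\|_2^2$. Suppose $\delta\le1/2$. The covariance $\Sigma=(I+Q)(I+Q)^\top$ then has eigenvalues $\lambda_a\ge1/4$, and $\|\Sigma-I\|_F\le3\delta$. The Kullback–Leibler divergence of $\mathcal T\xi$ from $\xi$ is
$$\tfrac12\Big\{\|b\|_2^2+\sum_a(\lambda_a-1-\log\lambda_a)\Big\}\le C\delta^2.$$
By Pinsker's inequality, the laws of $Y^\pm$ and $Y^0$ given the design are within $C\delta$ in total variation.

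We claim that $\delta\to0$ in probability. There are two cases.

If $\nu^sz^{s-1}M>1$, then $\Gamma_n\le1$ and $\nu z>1$ force $\nu w\le1/L$. So with probability $1-o(1)$ there is no marked low run.

Suppose instead that $\nu^sz^{s-1}M\le1$. On separated designs,
$$
\Pi_i^{-1}\le\sum_{q=0}^sz^{q-s}\sum_{\substack{j_1,\dots,j_q\ne i\\ \text{distinct}}}\ \prod_{a=1}^q\frac{\mathbf 1\{n^{-3}\le|y_{j_a}-y_i|\le z\}}{|y_{j_a}-y_i|}.
$$
Given a low $\mathbf x_i$, the right side has expectation at most $\sum_qz^{q-s}(C\nu L)^q\le C(\nu L)^s$. It follows that
$$
\mathbb E[\delta;\ \text{separated}]\le CL^{s+3}M_*z^{s-1}\nu^{s+1}\min(w,z)\le CL^{s+3}\frac{M_*}{M}\,\Gamma_n(z,M)\to0 .
$$

**Step 5: conclusion.** Take a fair sign, and draw $\xi$ conditionally on $G$. By Steps 1, 2 and 4, the reduced data under the two signs have laws within $o(1)$ in total variation. So $\hat x_1$ falls on the wrong side of $1/2$ with probability at least $1/2-o(1)$. The loss is then at least $c_0z^{s-1}M_*/2$. Lemma 1 gives $R(D_n)\ge cn^{-\gamma}/L^{k+s+4}$. ∎

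## Appendix D. Proof of the Upper Bound in Theorem 3

Put $A=(d+5)(s+1)+3$ and $N=n/L^A$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$, uniformly over $\mathcal F$. The gap is bounded, so such failures are negligible.

Split the sample into blocks of $\lfloor n/L^4\rfloor$ points. Each step below uses fresh blocks, and $O(L^3)$ blocks are used in all.

Let $\mathcal G$ be the set of additive functions whose components are $C^k$, with derivatives of orders $1,\dots,k$ bounded by $B_1=4B^3$. To *renormalize* $h$ is to multiply it by a positive factor and add constants to its components, adjusting $\phi$ so that $f$ is unchanged. The accumulated factor will stay in $[1/(4B^2),4B^2]$. Thus $h$ stays in $\mathcal G$, and the derivatives of $\phi$ stay $O(1)$.

Finally, set $m(1)=2$ and $m(l)=1$ for $l\ne1$.

### D.1 Two lemmas on identification

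**Lemma 3.** *Let $y_l:T_l\to[0,C_0z]$ have compact images that contain $0$ and have no gap longer than $z$. Suppose $y_1(T_1)\supset[z,9z]$. Let $u_l$ be bounded functions on $T_l$. Suppose that, for some functions $V_l$ and $\Lambda$,*
$$
|u_l(t)+V_l(v)-\Lambda(y_l(t)+v)|\le\delta\qquad\text{for all }l,\ t\in T_l,\ v\in[4z,6z].
$$
*Then there is a single $\kappa$ such that $\operatorname{osc}_{T_l}(u_l-\kappa y_l)\le C\delta$ for all $l$. Here $C$ depends only on $C_0$.*

*Proof.* Take $z=1$. For $t,t'\in T_l$ and $v\in[4,6]$,
$$\Lambda(y_l(t')+v)-\Lambda(y_l(t)+v)=u_l(t')-u_l(t)+O(\delta). \tag{5}$$
Put $\Psi(r)=\Lambda(4+r)-\Lambda(4)$ for $r\in[0,2]$. Take $y_l(t')=0$ in (5), and compare $v=4$ with $v=4+r$. This gives
$$\Lambda(y+4+r)-\Lambda(y+4)=\Psi(r)+O(\delta)\qquad\text{for all }l\text{ and }y\in y_l(T_l). \tag{6}$$
By (5) and (6),
$$u_l(t')-u_l(t)=\Psi(r)+O(\delta)\qquad\text{whenever } r=y_l(t')-y_l(t)\in[0,2]. \tag{7}$$
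In particular, $\Psi$ is bounded. Using (6) at $y=1$ and $y=1+r$ gives $\Psi(r+r')=\Psi(r)+\Psi(r')+O(\delta)$ for $r+r'\le2$.

Let $\kappa=\Psi(2)/2$, $\Psi_0(r)=\Psi(r)-\kappa r$ and $S=\sup|\Psi_0|$. For $r\le1$ we have $2|\Psi_0(r)|\le S+O(\delta)$. For $r>1$ we have $|\Psi_0(r)|\le|\Psi_0(2-r)|+O(\delta)$. Hence $S=O(\delta)$.

Any two points of $T_l$ are joined by a bounded number of steps of the form (7), which proves the claim. ∎

**Lemma 4.** *Fix $M_1>0$. Choose any additive $g$ satisfying Assumptions 1 and 3 such that, within one block, $f(\mathbf x_i)<f(\mathbf x_j)$ implies $g(\mathbf x_i)<g(\mathbf x_j)$. Then w.o.p. $\max_l\|g_l-h_l\|_\infty\le M_1$, after renormalizing $h$ by a factor in $[B^{-2},B^2]$.*

*Proof.* Let $\mathcal H$ be the set of additive functions that satisfy Assumption 3 and have $B$-Lipschitz components vanishing at $0$. It is compact in the uniform norm. Call a pair of points *discordant* if $g$ and $h$ order them strictly and oppositely.

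Suppose $g,h\in\mathcal H$ have no discordant pair. Relabel so that $h_1$ and $h_2$ have oscillation at least $1/B$. Put $y_l=h_l-\min h_l$ and $z=1/(10B)$. For $m=1,2$, let $\sigma_m(v)$ be the first point where $y_m=v$ on the way from a minimizer of $h_m$ to a maximizer.

Consider the points whose $l$th coordinate is arbitrary, whose $m(l)$th coordinate is $\sigma_{m(l)}(v)$ with $v\in[4z,6z]$, and whose other coordinates are fixed minimizers. Each is a limit of points with strictly smaller $h$. So any two of them with the same value of $h$ have the same value of $g$. Lemma 3 with $u=g$ and $\delta=0$ gives $g=\kappa h$. The absence of discordant pairs gives $\kappa\ge0$, and comparing oscillations gives $\kappa\in[B^{-2},B^2]$.

Now consider the pairs $(g,h)\in\mathcal H^2$ with
$$\min_{\kappa\in[B^{-2},B^2]}\ \max_l\|g_l-\kappa h_l\|_\infty\ge M_1.$$
They form a compact set, and each has a discordant pair. Discordance is open in both the functions and the points. So there are finitely many balls such that any sample meeting all of them contains a discordant pair for every such $(g,h)$. A block meets all of these balls w.o.p. ∎

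### D.2 Halving the error

Let $g\in\mathcal G$, $T=\prod_lT_l$ and $y_l=g_l-\min_{T_l}g_l$. For a constant $C_0$, call $(g,T,z)$ *admissible* if:

1. each $T_l$ is a finite union of closed intervals of length at least $z/C_0$;
2. each $y_l(T_l)$ lies in $[0,C_0z]$ and has no gap longer than $z$;
3. for $m=1,2$, the function $y_m$ takes every value in $[z,9z]$ on some interval inside $T_m$.

Put $z_0=1/(20B)$.

**Lemma 5.** *Let $(g,T,z)$ be known and admissible, and let $|g_l-h_l|\le M$ on each $T_l$. Suppose that one of the following holds.*

*(R) $T=\mathcal X$, $z=z_0$ and $N^{-\rho}\le M\le M_1$, where $M_1$ is a sufficiently small constant.*

*(V) $M\le zn^{-1/2}$ and $\Gamma_n(z,M)\ge cL^A$. Moreover, $\phi'\ge z^{s-1}$ and $|\phi''|\le C_0\phi'/z$ within distance $z$ of the convex hull of $h(T)$.*

*Then from $\lceil L^2\rceil$ fresh blocks one can construct $\tilde g\in\mathcal G$ with $|\tilde g_l-g_l|\le M$ on each $T_l$, for which the following holds w.o.p. After renormalizing $h$ by a factor $1+O(M/z)$, we have $|\tilde g_l-h_l|\le M/2$ on each $T_l$.*

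*Proof.* Put $u=g-h$, $y(\mathbf x)=\sum_ly_l(x_l)$, $\nu=nz^{d-1}$ and $w=\min(M^{1/k},z)/L$. The Landau–Kolmogorov inequality, on intervals of length comparable to $\min(M^{1/k},z)$, gives
$$|u_l'|\le CM/\min(M^{1/k},z)\quad\text{on }T_l. \tag{8}$$
Cover $T_l$ by $O(1/w)$ *windows*, which are subintervals of length $w$. On each window, $u_l$ varies by $O(M/L)$. In both cases $\nu wL\ge cL^A$, so there are polynomially many windows.

**Step 1: two sampling laws.** For $m=1,2$, let $\sigma_m:[z,9z]\to T_m$ be a monotone right inverse of $y_m$, obtained by first passage. For each $l$, fix an interval $I_l^0\subset T_l$ of length $z/L$ that contains a zero of $y_l$.

Given an interval $I\subset T_l$ and a number $S$, define a random point $X(l,I,S)$ as follows. Write $m=m(l)$. Draw independently $X_l$ uniform on $I$, and $X_{l'}$ uniform on $I_{l'}^0$ for $l'\ne l,m$. Then set
$$X_m=\sigma_m\Big(S-\sum_{l'\ne m}y_{l'}(X_{l'})\Big),$$
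so that $y(X)=S$.

To a triple $(l,t,v)$ with $t\in T_l$ and $v\in[4z,6z]$, attach a window $I\ni t$ and the multiple $j$ of $z/L$ nearest to $y_l(t)+v$. For each value $j$ that occurs, fix one triple $(l_j,t_j,v_j)$ producing it. Also fix an interval $I_j\subset T_{l_j}$ of length $z/L$ containing $t_j$. We use two kinds of random points.

- A *target* is $X(l,I,S)$ with $S$ uniform on $[j-z,j+z]$.
- A *reference* is $X(l_j,I_j,S)$ with $S$ uniform on $[j-2z,j+2z]$. Its law depends only on $j$.

All arguments of $\sigma_m$ lie within $O(z/L)$ of $[2z,8z]$, so these points are well defined and lie in $T$.

For a target $X^0$, the conditional mean of $\sum_{l'\ne l}u_{l'}(X^0_{l'})$ given $X^0_l$ has the form $V_l(j-y_l(X^0_l))$. The function $V_l$ depends only on $l$. It is a moving average, over width $2z$, of a function bounded by $dM$. It is therefore $O(M/z)$-Lipschitz, and
$$\mathbb Eu(X^0)=u_l(t)+V_l(v)+O(M/L). \tag{9}$$

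Since $y_m$ is $B_1$-Lipschitz, the conditional density of $X_m$ given the other coordinates is at most $B_1/(2z)$. Targets thus have a known density bounded by $CL^{d-2}/(wz^{d-1})$. References have a known density bounded by $CL^{d-1}/z^d$.

Apply rejection sampling to disjoint parts of one block. With probability $1-o(1)$, this yields $n_0$ targets and $s$ groups of $n_1$ references, all independent, where
$$n_0=\lceil\nu w/L^{d+3}\rceil\le n_1=\lceil\nu z/L^{d+4}\rceil .$$

Put $\delta=1/L+\sqrt M$. In Steps 2 and 3 we construct an observable statistic $H$ of one target and one or $s$ references such that
$$\mathbb EH=\mathbb Eu(X^0)-\Lambda_j+O(\delta M), \tag{10}$$
where $\Lambda_j$ depends on the triple only through $j$. We also show that its average $\bar H$ over all tuples has variance $O(M^2/L^3)$.

For the variance we use the decomposition of Hoeffding [1948]. It gives
$$\operatorname{Var}\bar H\le\sum_{Q\ne\emptyset}\frac{\mathbb E\big[\mathbb E(H\mid X^i,\,i\in Q)^2\big]}{\prod_{i\in Q}n_i}, \tag{11}$$
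where $Q$ runs over sets of arguments and $n_i=n_1$ for $i\ge1$. Write $S_i=y(X^i)$.

**Step 2: case (R).** With one reference $X^1$, put
$$H=4z\big[\mathbf 1\{S_1<S_0\}-\mathbf 1\{f(X^1)<f(X^0)\}\big].$$
By Assumption 2, the second event is $S_1-u(X^1)<S_0-u(X^0)$. So $H=0$ unless $|S_1-S_0|\le2dM$.

Condition on $X^0$ and on the uniformly drawn coordinates of $X^1$. Then $u(X^1)=U(S_1)$ for some function $U$. Since $\sigma_m$ is monotone, (8) bounds the total variation of $U$ by $CM^{1-1/k}\le C\sqrt M$.

Let $\omega$ be the oscillation of $U$ on $[S_0-2dM,S_0+2dM]$, and put $S^*=S_0-u(X^0)+U(S_0)$. The second event holds if $S_1<S^*-\omega$ and fails if $S_1>S^*+\omega$. The conditional mean of $H$ is therefore
$$u(X^0)-U(S_0)+O(\omega).$$
Averaging over the uniform variable $S_0$ gives $\mathbb E\omega\le CM^{3/2}$. This proves (10), with $\Lambda_j=\mathbb EU(S_0)$.

We also have $\mathbb EH^2\le CM$, and the conditional mean of $H$ given either argument is $O(M)$. By (11),
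$$\operatorname{Var}\bar H\le CM^2\{1/n_0+1/(n_0n_1M)\}.$$
Since $M\ge N^{-\rho}$, we have $n_0\ge cL^{A-d-4}$ and $n_0n_1M\ge cL^{2A-2d-8}$. This gives the variance bound.

**Step 3: case (V).** Put $\eta=(z^{s-1}M)^{1/s}/L$ and $\pi=\eta/(4z)$. Then $\eta/z\le1/L$ and $M/\eta\le1/L$.

With references $X^1,\dots,X^s$, let $E$ be the event that $S_i-S_0\in[2i\eta,(2i+1)\eta]$ for all $i=1,\dots,s$. Given $X^0$, it has probability $\pi^s$. On $E$, let $c_i$ be the Lagrange weights for extrapolating from $S_1,\dots,S_s$ to $S_0$. These weights are $O(1)$. Define
$$
\hat a=\frac{f(X^1)-f(X^0)}{S_1-S_0},\qquad H=\frac{\mathbf 1_E}{\pi^s}\cdot\frac{\sum_{i=1}^sc_if(X^i)-f(X^0)}{\hat a}.
$$

Let $\varphi(S)=\phi(S+\min_Tg)$ and $a=\varphi'(S_0)\ge z^{s-1}$. Within $O(\eta)$ of $S_0$, condition (V) gives $\varphi'=a\{1+O(1/L)\}$. Hence, on $E$,
$$
f(X^i)=\varphi(S_i)-a\,u(X^i)+O(aM/L),\qquad \hat a=a\{1+O(1/L)\}.
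$$
Also $\sum_ic_i\varphi(S_i)=\varphi(S_0)+O(\eta^s)$, and $\eta^s\le aM/L$. Therefore
$$H=\pi^{-s}\mathbf 1_E\Big\{u(X^0)-\sum_{i=1}^sc_iu(X^i)+O(M/L)\Big\}.$$
This proves (10), with $\Lambda_j=\mathbb E[\sum_ic_iu(X^i)\mid E]$.

For the variance, note that $\mathbb E|H|\le CM$. Suppose $Q$ contains $q$ references. The conditional mean in (11) is $O(M\pi^{-q})$ if $Q$ contains the target, and $O(M\pi^{1-q})$ otherwise. Since $n_0\le n_1$,
$$
\operatorname{Var}\bar H\le\frac{CM^2}{n_0\min(1,n_1\pi)^s}\le\frac{CM^2L^{(d+5)(s+1)}}{\Gamma_n(z,M)}\le\frac{CM^2}{L^3}.
$$

**Step 4: the update.** Let $\theta(l,t,v)$ be the median of $\bar H$ over the $\lceil L^2\rceil$ blocks, with $\bar H=0$ on a block where the sampling fails. There are polynomially many distinct medians. Chebyshev's inequality, a binomial tail bound, (9) and (10) show that w.o.p., for all triples,
$$
|\theta(l,t,v)-u_l(t)-V_l(v)+\Lambda(y_l(t)+v)|\le C_1\delta M. \tag{12}
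$$
Here $\Lambda(y)=\Lambda_j$ for the multiple $j$ of $z/L$ nearest to $y$.

Choose $\tilde g\in\mathcal G$ with $|\tilde g_l-g_l|\le M$ on each $T_l$, such that (12) holds with $g-\tilde g$ in place of $u$ for some functions $\tilde V_l,\tilde\Lambda$. When (12) holds, $h$ is such a choice. If there is none, keep $g$.

Subtract the two versions of (12) and apply Lemma 3. This gives a $\kappa$ with
$$\operatorname{osc}_{T_l}(\tilde g_l-h_l-\kappa g_l)\le C\delta M\quad\text{for all }l.$$
Taking $l=1$ shows that $|\kappa|\le CM/z$. Now
$$\tilde g_l-(1+\kappa)h_l=(\tilde g_l-h_l-\kappa g_l)+\kappa u_l.$$
So the left side has oscillation at most $C(\delta+M/z)M\le M/2$ on $T_l$. Adding constants to the components finishes the proof. ∎

### D.3 Completion of the proof

**Stage 1: ranks.** Take $g$ from Lemma 4, with $M_1\le1/(8B)$ small. Relabel the inputs so that $g_1$ and $g_2$ have oscillation at least $1/B$. Apply case (R) of Lemma 5 repeatedly, until the error bound first reaches a value $M_0<N^{-\rho}$.

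The components of $g$ change by at most $2M_1$ in total. So $g_1$ and $g_2$ keep oscillation at least $10z_0$, and admissibility persists. The renormalization factors multiply to $1+O(M_1)$.

Shift the components of $g$ and $h$ together so that $\min g_l=0$. Let $x_l^*$ minimize $h_l$. Then w.o.p.
$$
\|g_l-h_l\|_\infty\le M_0,\qquad |\min h|\le dM_0,\qquad g_l(x_l^*)\le2M_0. \tag{13}
$$

**Stage 2: locating a steep scale.** Consider the scales $Z\in\{z_0,z_0/2,z_0/4,\dots\}$ with $Z\ge N^{-\zeta}$. Since $\zeta<1/2$ and $\rho\ge4/3$, they satisfy $M_0/Z\le N^{-5/6}$.

For $i=1,\dots,s$, the set where $g\in[(2i-1)Z/(4s),\,2iZ/(4s)]$ has volume at least $cZ^d$. To see this, keep $x_2,\dots,x_d$ within $cZ$ of zeros of their components and use the Lipschitz bound on $g_1$. Because $\zeta<1/d$, a fresh block w.o.p. contains a point of each such set.

Let $P_Z$ be the polynomial of degree below $s$ that interpolates the pairs $(g(\mathbf x),f(\mathbf x))$ at these $s$ points. Put
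$$a_Z=\max_{[-Z,Z]}\phi',\qquad \hat a_Z=\max_{[-Z,Z]}|P_Z'|.$$
At the nodes, which are $cZ$-separated, $P_Z$ differs from the degree $s-1$ Taylor polynomial of $\phi$ at $0$ by $O(Z^s+a_ZM_0)$. Hence
$$
\max_{[-Z,Z]}|P_Z^{(i)}-\phi^{(i)}|\le C(Z^s+a_ZM_0)/Z^i,\qquad i=1,2. \tag{14}
$$
In particular, $a_Z\le2\hat a_Z+CZ^{s-1}$. Call $Z$ *steep* if $\hat a_Z\ge LZ^{s-1}$. A scale that is not steep has $a_Z\le CLZ^{s-1}$.

If no scale is steep, output a minimizer of $g$. Applying (13) with the smallest scale $Z$, the gap is at most
$$2dM_0a_Z\le CLN^{-\rho-(s-1)\zeta}\le CLN^{-\gamma}.$$

**Stage 3: values.** Otherwise let $Z$ be the largest steep scale. Either $Z=z_0$ or $2Z$ is not steep. In both cases $a_Z\le CLZ^{s-1}$.

By equivalence of norms on polynomials of bounded degree, we can find an interval $\mathcal I\subset[0,Z]$ of length $c_2Z$ on which $|P_Z'|\ge c_2\hat a_Z$. The right side of (14) is $o(\hat a_ZZ^{1-i})$. Since $\phi'\ge0$, on $\mathcal I$ we obtain
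$$\phi'\ge c_2\hat a_Z/2\ge cLZ^{s-1},\qquad |\phi''|\le C\phi'/Z. \tag{15}$$
Let $b$ be the midpoint of $\mathcal I$ and put $z=c_2Z/(30d)$, so that $\mathcal I=[b-15dz,\,b+15dz]$.

Fix $m\in\{1,2\}$. Put $b_m=b$, and $b_l=0$ for $l\ne m$. Let $T_l$ be the closed $z/(10B_1)$-neighborhood in $[0,1]$ of the set $\{b_l\le g_l\le b_l+10z\}$.

The image $g_l(T_l)$ contains the interval $[b_l,\min(b_l+10z,\max g_l)]$ and lies within $z/10$ of it. For $l=1,2$, this interval has length $10z$ and is traversed on a subinterval of $T_l$. So $(g,T,z)$ is admissible, and it remains so if each $g_l$ changes by $o(z)$ on $T_l$.

We also have $h(T)\subset[b-12dz,\,b+12dz]$. By (15), the conditions on $\phi$ in (V) hold for a large enough $C_0$. They continue to hold after renormalization by a factor $1+o(1)$.

Starting from $M=M_0$, apply case (V) of Lemma 5 as long as $\Gamma_N(Z,M)>1$. This condition implies $\Gamma_n(z,M)\ge cL^A$. The total change in $g_l$ on $T_l$ is at most $2M_0=o(z)$, and the total renormalization factor is $1+o(1)$. So every application is legitimate.

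Since $\Gamma_N(Z,M)\le NM^{1/k}$, the process stops after $O(L)$ rounds. At that point Lemma 2, applied with $N$ in place of $n$, gives $Z^{s-1}M\le N^{-\gamma}$.

For $l\ne m$, let $\hat x_l$ minimize the final $g_l$ over $T_l$. By (13), $x_l^*\in T_l$. So $h_l(\hat x_l)-h_l(x_l^*)\le3M$ in the normalization of Stage 1. Running this stage from the Stage 1 fit, once with $m=1$ and once with $m=2$, covers every coordinate. Both $h(\hat{\mathbf x})$ and $\min h$ lie in $[-Z,Z]$, and therefore w.o.p.
$$f(\hat{\mathbf x})-\min f\le3dMa_Z\le CLN^{-\gamma}.\qquad∎$$

## Appendix E. Proof of Theorem 4

Let $r=\min(k,s)$. The first batch consists of $\lfloor n/2\rfloor$ uniform points. These suffice for Stage 1 of Appendix D.3, so (13) holds w.o.p., with $M_0=o(1/n)$.

Fix $l$. For $i=1,\dots,s-1$, choose values $\mathbf x^{(i)}_{-l}$ of the other inputs at which $\sum_{l'\ne l}g_{l'}=i/n$. Define
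$$F_l(t)=\sum_{i=1}^{s-1}f(t,\mathbf x_{-l}^{(i)}),$$
where $t$ occupies the $l$th coordinate. This function has $r$ bounded derivatives.

In the second batch, evaluate each $F_l$ at $\lfloor n/(2ds)\rfloor$ equally spaced points. Piecewise polynomial interpolation gives $\hat F_l$ with $\|\hat F_l-F_l\|_\infty\le Cn^{-r}$.

Let $\hat x_l$ minimize $\hat F_l$ over $\{g_l\le2M_0\}$, a set that contains $x_l^*$. By (13), $\Delta_l=h_l(\hat x_l)-h_l(x_l^*)$ is at most $4M_0$. The mean value theorem gives levels $v_i=i/n+O(M_0)$ with
$$\Delta_l\sum_i\phi'(v_i)=F_l(\hat x_l)-F_l(x_l^*)\le Cn^{-r}.$$

Now interpolate $\phi'$ at these $s-1$ nodes. Since $\phi'\ge0$,
$$\max_{|y|\le1/n}\phi'(y)\le C\sum_i\phi'(v_i)+Cn^{1-s}.$$
Both $h(\hat{\mathbf x})$ and $\min h$ lie in $[-1/n,1/n]$. So w.o.p.
$$
f(\hat{\mathbf x})-\min f\le\sum_l\Delta_l\max_{|y|\le1/n}\phi'(y)\le Cn^{-r}+CM_0n^{1-s}\le Cn^{-r}.\qquad∎
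$$
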